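# EXACT COMPUTATION OF THE MINIMUM COVARIANCE DETERMINANT ESTIMATOR FOR HIGH-DIMENSIONAL ELLIPTICAL SAMPLES

Claude

*Autonomous unpublished manuscript*

> The minimum covariance determinant (MCD) problem is NP-hard. We study it for $n$ observations from a $k$-variate elliptical distribution whose normalized squared radius has a density of order $L$ near the trimming point, $1\le L=O(\sqrt k)$. It is assumed that $k$ and $n/(L^3k)$ exceed a constant. No moments are required. With high probability, every local minimum under single exchanges differs from the MCD subset in $O(L^2)$ observations, uniformly in $n$ and $k$. For bounded $L$, and in particular for $t$ distributions with fixed degrees of freedom, the exact MCD subset can then be found with high probability in time polynomial in both $n$ and $k$.

## 1. Introduction

Let $X_1,\dots,X_n$ be a random sample in $\mathbb R^k$ and let $h=\gamma n$ be an integer, $1/2\le\gamma<1$. For an index set $S$ of size $h$ put

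$$\bar X(S)=\frac1h\sum_{i\in S}X_i,\qquad \hat\Sigma(S)=\frac1h\sum_{i\in S}(X_i-\bar X(S))(X_i-\bar X(S))^T .$$

The MCD estimator of Rousseeuw (1985) is this pair evaluated at the set $\hat S$ that minimizes $\det\hat\Sigma(S)$. Its asymptotic theory for fixed $k$ is due to Butler, Davies and Jhun (1993) and Cator and Lopuhaä (2012).

That theory concerns a set which is seldom computed. Bernholt and Fischer (2004) showed that finding $\hat S$ is NP-hard when $k$ is part of the input, and their exact algorithm takes $n^{O(k^2)}$ steps. In practice one uses the exchange algorithm of Hawkins (1994) or the concentration steps of Rousseeuw and Van Driessen (1999). As Hawkins and Olive (2002) stressed, the output of a heuristic need not share the properties of the exact estimator.

Butler, Davies and Jhun (1993) already considered the *local minima*, the sets which no exchange of one member for one nonmember improves. They showed that each is cut out by an ellipsoid, and they left open whether all of them are consistent when $k\ge2$ and second moments do not exist. We show that in high dimension the local minima almost coincide with $\hat S$, and that $\hat S$ can be recovered from any of them.

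The model is
$$X=\mu+V^{1/2}\Sigma^{1/2}Z ,$$
where $Z$ is uniform on the sphere of radius $\sqrt k$ and $V>0$ is independent of $Z$, with a density $p$. The scale of $\Sigma$ is fixed by $\mathbb P(V\le1)=\gamma$. The only further condition is local. For some $0<\kappa\le1/2$ and $1\le L\le\sqrt k/\kappa$,
$$\kappa L\le p(v)\le L\quad\text{whenever } |v-1|\le\kappa/L. \tag{R}$$
For the $t$ distribution with $\nu\ge1$ degrees of freedom, $L^2$ is of order $\min(\nu,k)$.

Suppose that $k\ge C$, $\tau\ge L^2$ and $n\ge CL^3(k+\tau)$, where $C$ depends only on $\kappa$. We prove that, with probability at least $1-Ce^{-\tau}$, there are at most $e^{C\tau}$ local minima and each differs from $\hat S$ in at most $C\tau$ observations (Theorem 1). Moreover, exchanges from any starting set, followed by a search through $e^{C\tau}$ explicit candidates, yield $\hat S$ itself (Theorem 2).

For $t$ samples with $\nu$ fixed and $n\ge C_\nu k$, the exact MCD is thus computed in polynomial time with probability tending to one. We know of no earlier guarantee of this kind in growing dimension. For normal samples with $n\ge Ck^{5/2}$ the cost is $n^{O(1)}e^{O(k)}$. Theorem 3 gives consistency of all local minima when $k/n\to0$, and a central limit theorem under an extra growth condition.

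The constants are not optimized, and we prove no matching lower bounds. The algorithm gives no certificate of optimality. Example 2 describes what the results do and do not say about arbitrary outliers.

The order $L^2$ has a simple heuristic explanation. Near the boundary of the separating ellipsoid, consecutive normalized distances are about $1/(nL)$ apart. Moving $m$ observations across the boundary perturbs the other distances by about $\sqrt m/n$, which makes about $L\sqrt m$ observations cross. This cannot sustain itself when $m\gg L^2$.

The difficulty is that the boundary depends on the observations near it. In Section 4 we therefore reveal the sample through a sequence of shrinking shells, in the manner of the statistically equivalent blocks of Tukey (1947) and Fraser (1951). The shells are arranged so that the unrevealed directions remain exactly uniform. Section 5 is an induction over their widths. It uses the ellipsoid of Butler, Davies and Jhun (1993), which is based on deleting the most distant member. The final search among observations near the boundary resembles the core method for knapsack problems [Balas and Zemel (1980)].

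## 2. Exchanges and deleted distances

By affine equivariance we take $\mu=0$ and $\Sigma=I_k$ in all proofs. Write $V_i=Q(\xi_i)$, where $Q$ is the quantile function of $V$ and the $\xi_i$ are uniform on $(0,1)$. By (R), on the interval $|\xi-\gamma|\le\kappa^2$ the function $Q$ has values in $[1/2,3/2]$ and slopes between $1/L$ and $1/(\kappa L)$.

We assume throughout that
$$\tau\ge L^2,\qquad k\ge C_*,\qquad n\ge C_*L^3(k+\tau). \tag{2.1}$$
The letters $c,C$ denote positive constants depending only on $\kappa$. Three further constants are chosen in turn: a small $w$, a large $\Lambda$, and $C_*$. We write $o(1)$ for a quantity that can be made uniformly as small as we please by taking first $\Lambda$ and then $C_*$ large. For example, $L/k=o(1)$. Since $L^5\le n$, also $L^3(k+\tau+\log n)/n=o(1)$. The constants $c,C$ do not depend on $\Lambda$ or $C_*$ until these are fixed in the proof of Theorem 1.

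Put $Y=(1,X^T)^T$ and $M(S)=\sum_{i\in S}Y_iY_i^T$, so that $\det M(S)=h^{k+1}\det\hat\Sigma(S)$ when $|S|=h$. Define
$$q_i(S)=Y_i^TM(S\setminus\{i\})^{-1}Y_i,\qquad \ell_{il}=Y_i^TM(S)^{-1}Y_l .$$
Exchanging $i\in S$ for $l\notin S$ multiplies the determinant by
$$\frac{1+q_l(S\setminus\{i\})}{1+q_i(S)}=(1-\ell_{ii})(1+\ell_{ll})+\ell_{il}^2 . \tag{2.2}$$
We call a set of size $h$ *stable* if all these factors are at least $1-n^{-2}$. Every local minimum, including $\hat S$, is stable. Since $\ell_{il}^2\le\ell_{ii}\ell_{ll}$, a stable set satisfies
$$\ell_{ii}\le\ell_{ll}+n^{-2},\qquad i\in S,\ l\notin S. \tag{2.3}$$

For symmetric matrices of order $k+1$ we use the trace inner product, the Frobenius norm $\|\cdot\|_F$ and the operator norm $\|\cdot\|$. Let $B^\parallel$ be the orthogonal projection of $B$ on the matrices $\operatorname{diag}(a,bI_k)$, and let $B^\perp=B-B^\parallel$. The trace of the lower $k\times k$ block is denoted by $\operatorname{tr}_1B$.

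We have $(YY^T)^\parallel=\operatorname{diag}(1,VI_k)$, and we put $H=(YY^T)^\perp$. If $B^\perp$ has off-diagonal block $v$ and lower block $B_1$, then $B_1$ has trace zero and
$$\langle B,H\rangle=2V^{1/2}v^TZ+V\,Z^TB_1Z . \tag{2.4}$$
For uniform $Z$, both $v^TZ$ and $Z^TB_1Z$ have mean zero and subexponential norm $\|\cdot\|_{\psi_1}$ at most $C\|B^\perp\|_F$. This follows from the normal case by Jensen's inequality. For such standard facts we refer to Vershynin (2018).

The next two lemmas are proved in the Appendix.

**Lemma 1.** *Let $G_1,\dots,G_m$ be adapted random symmetric matrices of order $k+1$. Suppose that, given the past, every $B$ with $\|B\|_F\le1$ satisfies $\|\langle B,G_i\rangle\|_{\psi_1}\le C$ and $|\mathbb E\langle B,G_i\rangle|\le d_i$, where the $d_i$ are numbers with sum $d$. For $x\ge1$, each of the following has probability at least $1-2e^{-x}$.*

(i) *For a given predictable sequence $B_i$ with $\|B_i\|_F\le1$,*
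$$\max_r\sum_{i\le r}\langle B_i,G_i\rangle\le d+C(\sqrt{mx}+x),\qquad \sum_i|\langle B_i,G_i\rangle|\le C(m+x).$$

(ii) $\max_r\|\sum_{i\le r}G_i\|_F\le d+C\sqrt{m+x}\,(k+\sqrt x)$.

(iii) $\max_r\|\sum_{i\le r}G_i\|\le 2d+C(\sqrt{m(k+x)}+k+x)$.

One may always take $d=Cm$. When a hypothesis of Lemma 1 is only known on a good event, we replace by zero each term for which it fails. This is legitimate because the hypotheses are predictable.

Call $M$ *regular* if $M^\parallel=\operatorname{diag}(\sigma_0,\sigma I_k)$ with $\sigma_0,\sigma\in[\kappa^2n/8,2n]$, and $\|M^\perp\|\le wn/L$. Define $a(M)$ and $\Gamma(M)=\Gamma(M)^\perp$ by
$$kM^{-1}/\operatorname{tr}_1M^{-1}=\operatorname{diag}(a(M),I_k)+\Gamma(M).$$
The normalized distance of $Y$ is
$$D_M(Y)=\frac{Y^TM^{-1}Y}{\operatorname{tr}_1M^{-1}}=V+\frac{a(M)+\langle\Gamma(M),H\rangle}{k}. \tag{2.5}$$

**Lemma 2.** *Let $w$ be sufficiently small and let $M$ be regular. The following hold with constants that do not depend on $w$.*

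(i) *We have $0<a(M)\le C$ and $|D_M(Y)-V|\le C/k+CV\|M^\perp\|/n$. For fixed $Z$ and $1/2\le V\le2$, the derivative of $D_M$ in $V$ lies in $[1/2,2]$.*

(ii) *If $M'=M+\Delta$ is also regular, then $|a(M')-a(M)|\le C\|\Delta\|/n$ and*
$$\|\Gamma(M')-\Gamma(M)\|_F\le\frac Cn\Big(\|\Delta^\perp\|_F+\|\Delta^\parallel\|\frac{\|M^\perp\|_F}{n}\Big).$$

(iii) *Let $Y,Y_*$ be points with $|V-1|,|V_*-1|\le w/(\kappa L)$. Put $v=\sigma M^{-1}Y/\sqrt k$ and $\chi=v^TH_*v$. Then*
$$\Big|D_{M+Y_*Y_*^T}(Y)-D_M(Y)+\frac\chi\sigma\Big|\le\frac{C_0w}{nL}(5+\chi).$$

We now fix $w\le\kappa^2/4$ so small that Lemma 2 holds and $15C_0w\le1/32$.

## 3. A first localization

Let $O$ index the $h$ smallest $V_i$, and put $m_0=n/(\Lambda L^{5/4})$. The tails of $V$ will be handled by shrinking each $Y_i$ to
$$\tilde Y_i=\min(1,2/V_i)^{1/2}\,Y_i .$$
Let $\tilde M(S)$ and $\tilde H_i$ be formed from these vectors, and write $x_m=\tau+m\log(en/m)$. With probability at least $1-Ce^{-\tau}$, the following hold for all sets $U$ of any size $m\ge1$ and all signs:
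$$\sup_{0\le s\le1}\big|\#\{i:\xi_i\le s\}-ns\big|\le\sqrt{n\tau}, \tag{3.1}$$
$$\|\tilde M(U)\|\le C(k+x_m), \tag{3.2}$$
$$\Big\|\sum_{i\in U}\pm\tilde H_i\Big\|_F\le C(k\sqrt{x_m}+x_m), \tag{3.3}$$
$$\|M(O)^\perp\|_F\le C\sqrt n\,(k+\sqrt\tau),\qquad\|M(O)^\perp\|\le C\sqrt{n(k+\tau)}, \tag{3.4}$$
$$M(S)\ge\tilde M(S)\ge cnI\quad\text{whenever }|S|=h. \tag{3.5}$$

Here (3.1) is the Dvoretzky–Kiefer–Wolfowitz inequality. It implies that $v_*=\max_{i\in O}V_i=1+o(1/L)$, so shrinking does not affect $O$. For (3.2)–(3.4), condition on the $V_i$. Then use the usual norm bound for matrices with independent subgaussian rows, Lemma 1 with $d=0$, and a union bound.

For (3.5), take a unit vector $(a,v)$ and a small constant $\delta$. If $|v|\le\delta$, a point with $V\le2$ has $|(a,v)^T\tilde Y|\ge1/2$ except with probability $16\delta^2$. If $|v|>\delta$, a point with $V\ge1/2$ has $|(a,v)^T\tilde Y|\ge\delta^2$ except with probability $C\delta$, because $v^TZ/|v|$ has a bounded density. By the Vapnik–Chervonenkis inequality for slabs, there are at most $\kappa^2n/4$ exceptional points, simultaneously for all $(a,v)$. By (3.1) and $\gamma\ge1/2$, each $S$ contains at least $\kappa^2n/2$ points of each of the two kinds. This gives (3.5).

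It follows from (3.2) that
$$\|\tilde M(U)\|=o(n/L)\quad\text{whenever }|U|\le5m_0. \tag{3.6}$$

**Lemma 3.** *If (3.1)–(3.5) hold, every stable $S$ satisfies $|S\triangle O|\le2m_0$, and $|\xi_i-\gamma|<w$ for all $i\in S\triangle O$.*

**Proof.** Let $m=|S\setminus O|\ge1$. Summing (2.3) over $m$ disjoint pairs gives
$$\operatorname{tr}\big(M(S)^{-1}M(S\setminus O)\big)\le\operatorname{tr}\big(M(S)^{-1}M(O\setminus S)\big)+m/n^2 .$$
The left side equals $k+1-\operatorname{tr}(M(S)^{-1}M(S\cap O))$. Shrinking therefore decreases the left side and increases the right side. With $A=\tilde M(S)^{-1}$ and $\Delta=\tilde M(S)-M(O)$, we obtain
$$\langle A,\Delta\rangle\le m/n^2. \tag{3.7}$$

Suppose that $m\ge m_0$, and hence $m\ge8\sqrt{n\tau}$. Put $y=m/n$ and $\lambda=\log(e/y)$. We have $\Delta^\parallel=\operatorname{diag}(-g,\delta I_k)$, where
$$\delta=\sum_{i\in S\triangle O}|\min(V_i,2)-v_*|,\qquad 0\le g\le\#\{i\in S:V_i>2\}\le2\delta .$$
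By (3.1), at least $m$ of the $2m$ values $\xi_i$ in this sum lie at distance more than $y/4$ from $\max_{l\in O}\xi_l$. Hence $\delta\ge cny^2/L$. The eigenvalues of $A$ lie in $[c/n,C/n]$ and $k$ is large, so
$$\langle A,\Delta^\parallel\rangle\ge cky^2/L .$$

With $P=\tilde M(S)^\parallel$, the identity $A-P^{-1}=-A\tilde M(S)^\perp P^{-1}$ gives $\|A^\perp\|_F\le C\|\tilde M(S)^\perp\|_F/n^2$. Thus (3.3) and (3.4) yield
$$|\langle A,\Delta^\perp\rangle|\le Cn^{-2}\big(k\sqrt n+ny\lambda\big)\big(k\sqrt{ny\lambda}+ny\lambda\big).$$
Inserting both bounds in (3.7), we find
$$1\le C\Big(\frac{Lk\lambda^{1/2}}{ny^{3/2}}+\frac{L\lambda}{y\sqrt n}+\frac{L\lambda^2}{k}\Big).$$
Since $y\ge\Lambda^{-1}L^{-5/4}$, $n\ge C_*L^3k\ge C_*\kappa^2L^5$ and $L\le\sqrt k/\kappa$, this is false for large $C_*$. Hence $m<m_0$. By (3.1), (3.4) and (3.6), $\tilde M(S)$ is regular and $\|\tilde M(S)^\perp\|=o(n/L)$.

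Suppose next that $U=\{i\in S:V_i>2\}$ is nonempty, and choose $l\in O\setminus S$. The same monotonicity argument shows that the average of $\tilde Y_i^TA\tilde Y_i$ over $U$ is at most $Y_l^TAY_l+n^{-2}$. After division by $\operatorname{tr}_1A$ this reads $2-o(1)\le1+o(1)$, which is impossible.

Thus $\tilde M(S)=M(S)$. For $i\in S\setminus O$ and $l\in O\setminus S$, (2.3) and Lemma 2(i) now give $V_l\le v_*\le V_i\le V_l+o(1/L)$. All these values are $1+o(1/L)$, which proves the second assertion. □

## 4. A sequence of shells

We construct a reference set whose boundary observations can be treated as independent draws. The construction uses the true distribution and serves only in the proof. A region and the index set of the observations in it are denoted by the same letter, and $dz$ is the uniform probability on the sphere. Put
$$w_j=2^{-j}w,\qquad b_j=nw_j,\qquad T_j=\tau+\log b_j,\qquad\beta_j=(T_j/b_j)^{1/2},$$
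and let $J$ be the largest index with $b_J\ge\Lambda\tau$. In the range of indices up to $J$,
$$\beta_j=o(1),\qquad \tfrac32\le\beta_{j+1}^2/\beta_j^2\le2,\qquad\sum_{i\ge j}\beta_ib_i\le4\beta_jb_j,\qquad\sqrt{b_j}\le\beta_jb_j/L. \tag{4.1}$$

Start with $\varphi_0(z)=\gamma$. Given $\varphi_j$, define the shell and the region inside it by
$$W_j=\{(\xi,z):|\xi-\varphi_j(z)|\le w_j\},\qquad R_j=\{(\xi,z):\xi<\varphi_j(z)-w_j\}.$$
Let $M_j=M(R_j)$, with associated $a_j,\Gamma_j,D_j$, and put $e_j=h-|R_j|-b_j$.

For real $\theta$, let $\varphi(z;\theta)$ be the point of the interval $|\xi-\varphi_j(z)|\le w_j/4$ at which $D_j(\xi,z)$ is closest to $\theta$. If $M_j$ is regular, Lemma 2(i) shows that $D_j$ has slopes in $\xi$ between $1/(2L)$ and $2/(\kappa L)$. Hence $\varphi(z;\theta)$ is continuous and nondecreasing in $\theta$. If also $|e_j|<b_j/4$, let $\theta_j$ be the least solution of
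$$n\int\big(\varphi(z;\theta_j)-\varphi_j(z)\big)\,dz=e_j, \tag{4.2}$$
and set $\varphi_{j+1}=\varphi(\cdot\,;\theta_j)$. Otherwise set $\varphi_{j+1}=\varphi_j$. The exceptional directions are
$$E_j=\{z:D_j(\varphi_{j+1}(z),z)\ne\theta_j\}.$$

The difference $W_j\setminus W_{j+1}$ consists of an inner layer $A_j^-=R_{j+1}\setminus R_j$ and an outer layer $A_j^+$. In every direction each has thickness between $w_j/4$ and $3w_j/4$. We call $W_J$ the core and $R=R_J$ the reference set.

The sample is revealed as follows. First reveal the indices and values $\xi_i$ of the observations outside $W_0$, and then their directions one at a time. At the start of stage $j<J$, the observations outside $W_j$ are known and determine $\varphi_{j+1}$. Reveal which indices fall in $A_j^-$ and in $A_j^+$. Then reveal those observations one at a time in order of index, inner layer first. The core is revealed last, in the same way.

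By induction, the observations in $W_j$ are independent and uniform on $W_j$ given the past. Each observation is therefore conditionally uniform on its layer, or on the core, when its turn comes. Its direction has density at most 3 and it has $V\le2$. By (2.4) it satisfies the $\psi_1$ hypothesis of Lemma 1.

A *reference matrix* is the sum of $Y_iY_i^T$ over $R_0$ and the members of $R\setminus R_0$ revealed up to some time.

**Lemma 4.** *With probability at least $1-Ce^{-\tau}$ the following hold at all stages.*

(i) $\big||W_j|-2b_j\big|+|e_j|\le C\beta_jb_j$ *and* $|A_j^\pm|\ge b_j/5$.

(ii) *Every reference matrix $M$ is regular, with $\|M^\perp\|=o(n/L)$ and $\|M^\perp\|_F\le Ck\beta_0n/L$. If $M$ is formed after the start of stage $j$, then $\|(M-M_j)^\perp\|_F\le Ck\beta_jb_j/L$.*

(iii) *A uniform point of $A_j^\pm$, or of the core if $j=J$, satisfies $|\mathbb E\langle B,H\rangle|\le C\beta_j\|B\|_F$ for all $B$.*

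(iv) *The set $E_j$ has measure at most $4e^{-c/\beta_j}$, and $|\theta_j-\theta_{j-1}|=o(w_j/L)$, where $\theta_{-1}=1$.*

(v) $|R\triangle O|\le C\sqrt{nT_0}\le m_0$.

**Proof.** We use induction on $j$. The probabilistic bounds at stage $j$ fail with probability $Ce^{-T_j}$, and these probabilities sum to at most $Ce^{-\tau}$.

The variable $|W_j|$ is binomial $(n,2w_j)$, and $e_0$ is a centered binomial variable. By (4.2), $A_j^-$ has measure $\pi_j=w_j/2+e_j/n$, and therefore
$$e_{j+1}=n\pi_j-|A_j^-|.$$
Given the past, $|A_j^-|$ is binomial $(|W_j|,\pi_j/(2w_j))$, and similarly for $A_j^+$. Bernstein's inequality gives (i), with no accumulation of constants.

Suppose that (iii) holds before stage $j$ with a constant $C_2$. By Lemma 1(ii) with $x=T_i$, the partial sums of the matrices $H$ over $A_i^-$, $i<j$, have Frobenius norm at most
$$3C_2\beta_ib_i+C\sqrt{b_i}\,(k+\sqrt{T_i})\le C_1k\beta_ib_i/L .$$
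Because $L/k=o(1)$, the constant $C_1$ does not depend on $C_2$. In the same way $\|M_0^\perp\|_F\le C_1k\beta_0b_0/L$. With (4.1) this gives the Frobenius bounds in (ii) up to the start of stage $j$.

For the operator norm we apply Lemma 1(iii) once, with $x=\tau$, to $R_0$ followed by all the inner layers. It gives
$$\|M^\perp\|\le CC_2\sqrt{nT_0}+C\sqrt{n(k+\tau)}=o(n/L)$$
for as long as the induction has not failed. The required bounds on $M^\parallel$ follow from (3.1).

Put $\Gamma_{-1}=0$, $a_{-1}=0$, $D_{-1}=Q$ and $E_{-1}=\varnothing$. Lemma 2 now gives
$$\|\Gamma_j-\Gamma_{j-1}\|_F\le Ck\beta_jw_j/L,\qquad|a_j-a_{j-1}|=o(kw_j/L).$$
For $j=0$, the first bound comes from comparing $M_0$ with $M_0^\parallel$. By (2.5), for $z\notin E_{j-1}$,
$$\frac L{w_j}\big(\theta_j-D_j(\varphi_j(z),z)\big)=g+f(z),\qquad g=\frac L{w_j}\Big(\theta_j-\theta_{j-1}-\frac{a_j-a_{j-1}}k\Big),$$
where $\|f\|_{\psi_1}\le C\beta_j$.

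For these $z$, the shift $s(z)=(\varphi_{j+1}(z)-\varphi_j(z))/w_j$ equals $\lambda(z)(g+f(z))$ truncated to $[-1/4,1/4]$, for some $\lambda(z)\in[\kappa/2,2]$. By (4.2) its mean is $e_j/b_j$. By induction $E_{j-1}$ has measure at most $\beta_j^2$. It follows that
$$\min(1/4,\kappa|g|/2)\le|e_j|/b_j+2\int|f|\,dz+\beta_j^2\le C\beta_j .$$
Thus $|g|\le C\beta_j$, which gives the bound on $\theta_j-\theta_{j-1}$. Also $E_j\subset E_{j-1}\cup\{|f|>1/16\}$, and (4.1) completes the proof of (iv).

The same representation shows that, in $L^2(dz)$,
$$\|\varphi_{j+1}-\varphi_j\|_2\le C\beta_jw_j,\qquad\|\varphi_{j+1}-\gamma\|_2\le C\beta_0. \tag{4.3}$$
For $r=1/2$ or $1$, consider the integral of $Q^r$ over the section of $A_j^\pm$ in direction $z$. It differs from a constant by at most
$$C|\varphi_{j+1}(z)-\varphi_j(z)|+Cw_j|\varphi_j(z)-\gamma|.$$
The constant contributes nothing to the mean of (2.4), and the layer has measure at least $w_j/4$. The Cauchy–Schwarz inequality and (4.3) give (iii), with $C_2$ determined by $C_1$. The core is treated in the same way. This closes the induction.

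For (v), choose $j$ with $\sqrt{nT_0}\le b_j<2\sqrt{nT_0}$. An observation on which $R$ and $\{l:\xi_l\le\gamma\}$ disagree either lies in $W_j$, or lies in a layer $A_i^\pm$, $i<j$, and has $|\varphi_{i+1}(Z)-\gamma|\ge w_{i+1}$. By (4.3), the last event has conditional probability at most $C\beta_0^2/w_i^2$. These bounds sum, over the observations concerned, to at most $CnT_0/b_j$. Chernoff's bound and (3.1) give (v). □

## 5. The local minima

We work on the events of Lemmas 3 and 4. For $t\ge b_J$, let $\mathcal F_t$ be the family of index sets $S$, of any size, for which $U=S\triangle R$ satisfies
$$U\subset W_0,\qquad|U|\le4m_0,\qquad|U\cap(W_j\setminus W_{j+1})|\le t^{3/2}b_j^{-1/2}\quad(j<J).$$

To take union bounds, give each layer $A_j^\pm$ a list of $\lfloor3b_j\rfloor$ *slots*, and give the core $\lfloor3b_J\rfloor$ slots. The slots are filled in the order of revelation, and an empty slot contributes zero to every sum. Each $S\in\mathcal F_t$ is then specified by a nonrandom set of slots. There are at most $Ct$ slots with $b_j\le t$. With $s_j=t^{3/2}b_j^{-1/2}$ we also have
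$$\sum_{b_j>t}s_j\log(6eb_j/s_j)\le Ct. \tag{5.1}$$
Hence at most $e^{Ct}$ sets of slots are needed, and each has at most $Ct$ elements.

Write $D_i(S)=D_{M(S\setminus\{i\})}(Y_i)$. An observation $i\in W_j$ is *$j$-bad for $S$* if
$$Z_i\in E_j\qquad\text{or}\qquad|D_i(S)-D_j(Y_i)|>w_j/(16L).$$
Put $K=3/\kappa$ and $K_1=2400K$.

**Lemma 5.** *With probability at least $1-Ce^{-\tau}$ the following holds. For every $u\in\{b_0,\dots,b_{J-1}\}$, every $S\in\mathcal F_{K_1u}$ and every $j$ with $b_j\ge u$, fewer than $u^{3/2}b_j^{-1/2}$ observations are $j$-bad for $S$.*

**Proof.** Write $b=b_j$. It suffices to treat $u\le b\le8u^3$. Indeed, for larger $b$ we can replace $u$ by the largest grid value whose cube is at most $b$, and conclude that no observation is $j$-bad.

Put $s=\lceil u^{3/2}b^{-1/2}/2\rceil$. Then
$$s\le u,\qquad sb\ge\tfrac12u\sqrt{ub},\qquad L^2\le T_j=o(u). \tag{5.2}$$
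The shell $W_j$ has at most $15b$ slots. There are at most $e^{Cu}$ choices of $S$, of a set $P$ of $s$ slots in $W_j$, and of signs $(\epsilon_i)_{i\in P}$. We apply Lemma 1 with $x$ equal to a sufficiently large constant multiple of $u$. Its conclusions then hold for all these choices except with probability $Ce^{-u}$. Summing over $j$ and $u$ gives $Ce^{-\tau}$.

*Exceptional directions.* The set $E_j$ is known before $W_j$ is explored. The probability that $s$ observations of $W_j$ have directions in $E_j$ is therefore at most $e^{Cu}(12e^{-c/\beta_j})^s$. This is at most $e^{-u}$, because $s/\beta_j\ge\frac12u(u/T_j)^{1/2}$.

It remains to prove that, for every $P$ whose slots are occupied,
$$nL\sum_{i\in P}|D_i(S)-D_j(Y_i)|<sb/16. \tag{5.3}$$
There are then at most $s-1$ bad observations of each kind, as required.

Let $M^{(i)}$ be the sum of $Y_lY_l^T$ over the members of $S$ revealed before $i$. By Lemma 4(ii) and (3.6), these matrices and $M(S)$ are regular, and their $\perp$ parts have operator norm $o(n/L)$. This remains true if one member is deleted. We follow the distance of $Y_i$ in two steps.

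*The distance at the time of revelation.* By Lemma 1(ii), the signed partial sums of the $H_l$ over $S\triangle R$ have Frobenius norm at most $C(k\sqrt u+u)$. Also $\|(M^{(i)}-M_j)^\parallel\|\le Cb$. Lemmas 2(ii) and 4(ii) give, for $i\in W_j$,
$$\frac{nL}k\|\Gamma(M^{(i)})-\Gamma_j\|_F\le C\Big(\beta_jb+L\sqrt u+\frac{Lu}k\Big)=o(\sqrt{ub}),$$
$$\frac{nL}k|a(M^{(i)})-a_j|=o(b).$$
These quantities are known before $Y_i$ is revealed. By (2.5), the second inequality of Lemma 1(i) and (5.2),
$$nL\sum_{i\in P}|D_{M^{(i)}}(Y_i)-D_j(Y_i)|\le o(sb)+o(\sqrt{ub})\,Cu=o(sb). \tag{5.4}$$

*The effect of later observations.* At most $3b$ members $l$ of $S$ are revealed after $i$. Add them one at a time, always leaving out $i$ itself, and apply Lemma 2(iii). The error bound in that lemma is affine in $\chi$, so
$$nL\sum_{i\in P}\epsilon_i\big(D_i(S)-D_{M^{(i)}}(Y_i)\big)\le15C_0w\,sb+\sum_{l\in S\cap W_j}\langle B_l,H_l\rangle \tag{5.5}$$
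with predictable matrices $B_l$.

To describe them, put $A=(M^{(l)})^{-1}$. Deleting $i$ from $M^{(l)}$ only multiplies $AY_i$ by a bounded scalar. Hence
$$B_l=\frac Lk(nA)G(nA),\qquad G=\sum_{i\in P}c_iY_iY_i^T,$$
where $|c_i|\le C$, and $c_i=0$ unless $i$ precedes $l$.

Lemma 1(ii) bounds $\|\sum_{i\in P}\pm H_i\|_F$ by $C(k\sqrt u+u)$ for all signs. By convexity, $\|G^\perp\|_F$ obeys a bound of the same form. Moreover $\|G^\parallel\|\le Cs$, and $nA$ is within $\sqrt k/L$, in Frobenius norm, of a bounded matrix of the form $\operatorname{diag}(a,a'I_k)$. Therefore
$$\|B_l^\perp\|_F\le C\Big(L\sqrt u+\frac{Lu}k+\frac s{\sqrt k}\Big)=o(u).$$

Apply Lemma 1(i) to the last sum in (5.5). Here $m\le15b$, and $d\le C\beta_jb\le C\sqrt{ub}$ by Lemma 4(iii) and (4.1). The sum is at most $o(u)\sqrt{ub}=o(sb)$. The signs are arbitrary and $15C_0w\le1/32$, so (5.4) and (5.5) imply (5.3). □

For a stable set $S$ put $q_*=\max_{i\in S}q_i(S)$. The *rank* of an observation is its position when all $n$ observations are arranged in increasing order of $|q_i(S)-q_*|$. Ranks can be computed from the data and $S$ alone.

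**Theorem 1.** *There are constants $C_*$ and $C$, depending only on $\kappa$, such that under* (R) *and* (2.1) *the following hold with probability at least $1-Ce^{-\tau}$.*

(i) *Every stable set $S$, and in particular every local minimum, satisfies $|S\triangle\hat S|\le C\tau$.*

(ii) *There are at most $e^{C\tau}$ stable sets.*

(iii) *For every stable $S$ and every $r\ge1$, the set $S\triangle\hat S$ contains at most $(C\tau)^{3/2}r^{-1/2}$ observations of rank $r$ or more.*

**Proof.** Put $z_i(S)=nL(D_i(S)-\theta_{J-1})$. By Lemma 4(iv), $\theta_{J-1}=\theta_j+o(w_j/L)$. A point of $W_j$ is within $5w_j/4$ of the surface $\xi=\varphi_{j+1}(z)$, and a point of $A_j^\pm$ is at least $w_j/2$ from it. The slope bounds for $D_j$ therefore show that, if $i\in W_j$ is not $j$-bad for $S$, then
$$|z_i(S)|\le Kb_j,\qquad\text{and}\quad\pm z_i(S)\ge b_j/8\ \text{ if } i\in A_j^\pm. \tag{5.6}$$
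For $S$ in any $\mathcal F_t$, Lemma 2(i) gives
$$z_i(S)\le-b_0/2\ \text{ on }R_0,\qquad z_i(S)\ge b_0/2\ \text{ outside }R_0\cup W_0. \tag{5.7}$$

Now let $S$ be stable, let $i_*\in S$ attain $q_*$, and put $S'=S\setminus\{i_*\}$ and $\zeta=z_{i_*}(S)$. Lemmas 3 and 4(v) show that $S\triangle R\subset W_0$ and $|S\triangle R|\le3m_0$. Deleting one member changes $\operatorname{tr}_1M(S)^{-1}$ by a factor $1+O(1/n)$. By (2.2), $q_l(S')\ge q_*-2n^{-2}$ for $l\notin S$. Thus
$$z_i(S)\le\zeta+CL\quad(i\in S),\qquad z_l(S')\ge\zeta-CL\quad(l\notin S). \tag{5.8}$$

Let $u=b_{j_0}\le b_0/(300K)$ with $j_0<J$, and note that $L=o(u)$. We claim that
$$S\in\mathcal F_{K_1u/2}\quad\Longrightarrow\quad|\zeta|\le33Ku\ \text{ and }\ S\in\mathcal F_{K_1u/4}. \tag{5.9}$$
Call an observation bad if it is $j$-bad for some $j\le j_0$. By Lemma 5, each member of $\mathcal F_{K_1u}$ has fewer than $3.5u$ bad observations. Put $j_1=j_0-5$, so that $b_{j_1}=32u$. Lemma 4(i) gives
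$$|R_{j_0+1}|\ge h-u,\qquad|R_{j_0+1}\cup W_{j_0+1}|\le h+u,\qquad|A_{j_1}^\pm|\ge6u .$$

Suppose that $\zeta<-33Ku$. By (5.6)–(5.8), every member of $S$ that is not bad lies in $(R_{j_0+1}\cup W_{j_0+1})\setminus A_{j_1}^-$. Then $|S|\le h+u-6u+3.5u<h$, a contradiction. Hence $\zeta\ge-33Ku$.

We next check that $S'\in\mathcal F_{K_1u}$. This is clear if $i_*\notin R$. Otherwise (5.7) places $i_*$ in some $A_j^-$. By (5.6), either $b_j\le264Ku$, or $b_j>264Ku$ and $i_*$ is $j$-bad. In both cases $b_j\le u^3$, in the second by Lemma 5. Passing from $K_1u/2$ to $K_1u$ thus raises the allowance for stage $j$ by at least one, which suffices.

Suppose that $\zeta>33Ku$. By (5.6)–(5.8) applied to $S'$, the set $S$ contains every observation of $R_{j_0+1}\cup A_{j_1}^+$ that is not bad for $S'$. Then $|S|\ge h-u+6u-3.5u>h$, again a contradiction. Hence $|\zeta|\le33Ku$.

If $b_j>272Ku$, it follows that every element of $S\cap A_j^+$ is $j$-bad for $S$, and every element of $A_j^-\setminus S$ is $j$-bad for $S'$. Together they number fewer than $2u^{3/2}b_j^{-1/2}$. If $b_j\le272Ku$, the two layers contain at most
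$$3b_j\le(600Ku)^{3/2}b_j^{-1/2}$$
observations in all. Since $600K=K_1/4$, this proves (5.9).

For the largest permitted $u$ we have $K_1u/2\ge2b_0$. The hypothesis of (5.9) then holds because $3m_0=o(n)$. Halving $u$ repeatedly, we reach $u=b_{J-1}<4\Lambda\tau$. Now fix $\Lambda$ and $C_*$. Every stable set belongs to $\mathcal F_{C\tau}$, and (5.1) gives (i) and (ii).

For (iii), keep $u=b_{J-1}$. Ranks are determined by the absolute values of
$$y_i=\frac{nL(q_i(S)-q_*)}{\operatorname{tr}_1M(S)^{-1}}=z_i(S)-\zeta+O(L),$$
and $|y_i-z_i(S)|\le34Ku$. Fix $j<J$. If $i\in W_j$ is not $j$-bad, then $|y_i|\le35Kb_j$. Conversely, $|y_i|\le35Kb_j$ implies $|z_i(S)|\le69Kb_j$. By (5.6), (5.7) and the bound on bad observations, at most $C_3b_j$ observations have this property. (If $69Kb_j\ge b_0/2$, the trivial bound $n$ suffices.)

An observation of rank greater than $C_3b_j$ is therefore $j$-bad or outside $W_j$. Since $S,\hat S\in\mathcal F_{K_1u}$, the set $S\triangle\hat S$ contains at most $Cu^{3/2}b_j^{-1/2}$ such observations. This proves (iii) for $r>C_3u$. For smaller $r$ it follows from (i). □

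## 6. Exact computation and central limit theorem

Consider the following algorithm, in which $t=C\tau$ is the number appearing in Theorem 1(iii).

1. Start from any set of size $h$. While some exchange multiplies the determinant by less than $1-n^{-2}$, perform one. Call the result $S$.
2. Rank the observations relative to $S$. List the sets $U$ that, for every integer $m\ge0$, have at most $t^{3/2}2^{-m/2}$ elements with rank in $[2^m,2^{m+1})$. Among the sets $S\triangle U$ of size $h$, return one with least determinant.

The algorithm is affine invariant, and the distribution enters only through the choice of $t$.

**Theorem 2.** *Assume* (R) *and* (2.1). *With probability at least $1-Ce^{-\tau}$, for every starting set and every choice of exchanges, the algorithm returns the exact MCD subset. It uses at most*
$$Cn^4k^2\log\big(k(2+\max_iV_i)\big)+e^{C\tau}$$
*arithmetic operations.*

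**Proof.** By (3.5), all eigenvalues of every $M(S)$ with $|S|=h$ lie between $cn$ and $n(1+k\max_iV_i)$. Each exchange lowers $\log\det M(S)$ by at least $n^{-2}$. There are thus at most $Cn^2k\log(k(2+\max_iV_i))$ exchanges. By (2.2), each can be found in $O(n^2k)$ operations.

The resulting set is stable, so $S\triangle\hat S$ is on the list by Theorem 1(iii). As in (5.1), the list has at most $e^{Ct}$ members, each of size at most $Ct$. Only the ranks up to $t^3$ occur in it. Finally,
$$\frac{\det M(S\triangle U)}{\det M(S)}=\det\big(I+(\epsilon_i\ell_{il})_{i,l\in U}\big),$$
where $\epsilon_i=-1$ on $S$ and $\epsilon_i=1$ elsewhere. Each member therefore costs $O(t^3)$ operations. □

We turn to the estimates themselves. Put $\rho=\mathbb E(V\mid V\le1)$, so that $\kappa^2/2\le\rho\le1$. In the next theorem $o(\cdot)$ has its ordinary meaning.

**Theorem 3.** *Assume* (R), *$k\ge C$ and $n\ge CL^3k$, and put $\tau=L^2+\log n$.*

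(i) *With probability at least $1-C/n$, every stable $S$ satisfies*
$$|\Sigma^{-1/2}(\bar X(S)-\mu)|+\|\Sigma^{-1/2}\hat\Sigma(S)\Sigma^{-1/2}-\rho I_k\|\le C\,\frac{\sqrt k+\sqrt\tau\log n}{\sqrt n}.$$
*For fixed $\kappa$, the right side tends to zero whenever $k/n\to0$.*

(ii) *Let $n\to\infty$ with $\kappa$ fixed and $\tau\log n=o(k)$. For any choice of stable sets $S_n$ and any nonrandom $a_n\ne0$,*
$$\frac{\sqrt h\,a_n^T(\bar X(S_n)-\mu)}{(\rho\,a_n^T\Sigma a_n)^{1/2}}\Rightarrow N(0,1).$$

**Proof.** Since $L^2\le k/\kappa^2$ and $L^5\le n$, condition (2.1) holds and $\tau\le Cn^{2/5}$. The proof of Theorem 1 and Lemma 4(v) give $|S\triangle O|\le m$ with $m=C\sqrt{n\tau}$. By (3.2),
$$\|M(S)-M(O)\|\le C(k+m\log n).$$
By (3.1) and (3.4),
$$\|M(O)-h\operatorname{diag}(1,\rho I_k)\|\le C\sqrt{n(k+\tau)}.$$
The blocks of $M(S)/h$ are $1$, $\bar X(S)$ and $\hat\Sigma(S)+\bar X(S)\bar X(S)^T$. This proves (i).

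For (ii), take $|a_n|=1$ and condition on the $V_i$. A subgaussian tail bound and a union bound show that, with probability tending to one, all signed sums of at most $m$ observations with $V_i\le2$ have length at most
$$C\sqrt{m(k+m\log n)}=o(\sqrt{nk}).$$
Hence $|\bar X(\hat S)-\bar X(O)|=o_p(\sqrt{k/n})$. The set $\hat S$ is almost surely unique, so this difference has a spherical distribution. Its component along $a_n$ is therefore $o_p(n^{-1/2})$.

Also $\max_i|a_n^TZ_i|=O_p(\sqrt{\log n})$, so Theorem 1(i) gives
$$a_n^T(\bar X(S_n)-\bar X(\hat S))=O_p(\tau\sqrt{\log n}/n)=o_p(n^{-1/2}).$$
Given the $V_i$, the variable $\sqrt h\,a_n^T\bar X(O)$ is a normalized sum of independent centered terms with bounded third moments. Its variance is $\rho+o_p(1)$. Lyapunov's theorem completes the proof. □

**Example 1.** Let $X$ have a multivariate $t$ distribution with $1\le\nu\le\infty$ degrees of freedom, $\nu=\infty$ being the normal case. Put $\nu_k=\min(\nu,k)$, and let $1/2\le\gamma\le1-\delta$. Constants in this example depend only on $\delta$.

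Up to an additive constant, $\log V$ is $\log\chi_k^2-\log\chi_\nu^2$, the second term being absent when $\nu=\infty$. It therefore has a log-concave density $g$, with variance of order $1/\nu_k$. Let $G$ be its distribution function. Log-concavity implies that $\sup g$ is of order $\sqrt{\nu_k}$ and that $g\ge\min(G,1-G)\sup g$ [see Bobkov and Ledoux (2019), Appendix B]. Hence (R) holds with $L=C\sqrt{\nu_k}$ and with $\kappa$ depending only on $\delta$. Log-concavity also gives $\max_i\log V_i\le C\log n$ with probability at least $1-C/n$.

Take $\tau=L^2+\log n$. If $k\ge C$ and $n\ge C\nu_k^{3/2}k$, then with probability at least $1-C/n$ the exact MCD subset is obtained in
$$n^{C}e^{C\min(\nu,k)}$$
operations. For $k<C$ the algorithm of Bernholt and Fischer (2004) is already polynomial.

Taking instead $\tau$ constant, with $\nu$ fixed, we see that the number of local minima and their distance from $\hat S$ remain bounded in probability as $n\to\infty$ with $C\le k\le n/C_\nu$.

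**Example 2.** Condition (R) restricts $V$ only near the trimming point. It therefore allows any radial contamination with a density that leaves (R) in force.

Suppose instead that arbitrary points, possibly depending on the sample, are adjoined to $X_1,\dots,X_n$, and that $h$ is unchanged. A local minimum of the enlarged problem that contains none of them is a local minimum of the original problem. On the event of Theorem 1, all such sets lie within $C\tau$ observations of $\hat S$. If the MCD subset of the enlarged sample excludes the added points, it equals $\hat S$. In that case every run of the exchange algorithm that ends free of outliers has found all but $C\tau$ members of the exact solution. We do not claim that a given run will avoid the outliers.

## APPENDIX

**Proof of Lemma 1.** For $|\lambda|\le c$, the centered version of $\langle B_i,G_i\rangle$ has conditional moment generating function at most $e^{C\lambda^2}$. Also $\exp(c|\langle B_i,G_i\rangle|)$ has conditional mean at most 2. Doob's inequality with $\lambda=c\sqrt{x/(m+x)}$ and Markov's inequality give (i). Part (iii) follows from (i) with $B_i=\pm vv^T$, where $v$ runs through a $1/4$-net of the unit sphere with at most $9^{k+1}$ points.

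For (ii), let $N_r$ be the conditionally centered partial sums. Average $\exp(\lambda\langle B,N_r\rangle)$ over $B$ uniform on the unit sphere of the space of symmetric matrices. The result is a nonnegative submartingale with mean at most $e^{C\lambda^2m}$.

The space has dimension at most $(k+1)^2$. For $0<\alpha\le1/2$, the cap $\{B:\langle B,N\rangle\ge\alpha\|N\|_F\}$ therefore has measure at least $ce^{-Ck^2\alpha^2}$. Doob's inequality yields
$$\mathbb P\big(\max_r\|N_r\|_F\ge y\big)\le C\exp(C\lambda^2m+Ck^2\alpha^2-\lambda\alpha y).$$
Take $\lambda$ as before, $\alpha=\sqrt x/(2k+2\sqrt x)$ and $y=C\sqrt{m+x}\,(k+\sqrt x)$. The conditional means add at most $d$. □

**Proof of Lemma 2.** For small $w$ the eigenvalues of $M$ lie in $[cn,Cn]$. Put $P=M^\parallel$, $f=k/\operatorname{tr}_1M^{-1}$ and
$$N=M^{-1}-P^{-1}=-M^{-1}M^\perp P^{-1}.$$
Then $cn\le f\le Cn$ and $\Gamma=fN^\perp$. Hence $0<a\le C$ and $\|\Gamma\|\le C\|M^\perp\|/n$. Part (i) follows from (2.4) and (2.5).

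For (ii), the bound on $a$ follows from $\|M'^{-1}-M^{-1}\|\le C\|\Delta\|/n^2$. Write $\delta=\|\Delta^\perp\|_F+\|\Delta^\parallel\|\,\|M^\perp\|_F/n$. We have
$$N'-N=-M'^{-1}\Delta^\perp P'^{-1}+M'^{-1}\Delta M^{-1}M^\perp P'^{-1}+M^{-1}M^\perp P'^{-1}\Delta^\parallel P^{-1}.$$
Splitting $\Delta$ into its two parts in the middle term gives $\|N'-N\|_F\le C\delta/n^2$. Moreover,
$$|f'-f|\le C\big(\|\Delta^\parallel\|+\|\Delta^\perp\|_F/\sqrt k\big),\qquad\|N\|_F\le C\|M^\perp\|_F/n^2\le C\sqrt k/n .$$
Thus $|f'-f|\,\|N\|_F\le C\delta/n$, and (ii) follows.

For (iii), put $\varepsilon=w/L$, which by (2.1) exceeds $1/k$ and $k/n$. Let $r$ be the squared length of the last $k$ coordinates of $M^{-1}Y_*$. The Sherman–Morrison formula gives
$$D_{M+Y_*Y_*^T}(Y)-D_M(Y)=\frac{rD_M(Y)-(Y^TM^{-1}Y_*)^2}{(1+Y_*^TM^{-1}Y_*)\operatorname{tr}_1M^{-1}-r}.$$
In operator norm, $\sigma M^{-1}=\operatorname{diag}(\sigma/\sigma_0,I_k)+O(\varepsilon)$. It follows that $D_M(Y)=1+O(\varepsilon)$, that $r=k\sigma^{-2}(1+O(\varepsilon))$, and that the denominator is $k\sigma^{-1}(1+O(\varepsilon))$.

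The first coordinate of $v$ has square $O(\varepsilon)$, and the remaining coordinates have squared length $1+O(\varepsilon)$. Consequently
$$\frac{\sigma^2}k(Y^TM^{-1}Y_*)^2=(v^TY_*)^2=v^T\operatorname{diag}(1,V_*I_k)v+\chi=1+\chi+O(\varepsilon).$$
The increment is therefore $-\chi/\sigma+O(\varepsilon(1+|\chi|)/n)$. The last display also shows that $\chi\ge-2$, so $1+|\chi|\le5+\chi$. □
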